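# Pareto optimal clustering by local exchanges

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why do the nodes of a graph, when they may form any number of clusters, end up in stars and cliques? And why does this cost them so little welfare? Stoica and Papadimitriou studied these questions for the *closeness* utility on connected, unweighted, undirected graphs. They showed that every coalition of a Pareto optimal partition is a star, a clique, or a set of isolated nodes, that welfare can be maximized in polynomial time, and that the price of Pareto optimality has supremum 4/3. Their proof adapts a long flow argument and invokes two further results on packing edges and triangles. We prove the whole theorem by three short exchange arguments. The only outside result we use is that a maximum matching can be found in polynomial time, and it is needed only for the running time. The same proof gives the corresponding known results for the modified fractional utility.

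## 1 INTRODUCTION

In a hedonic game, agents divide themselves into coalitions, and each agent cares only about who is in its own. When the agents are the nodes of a graph, such a game models clustering with no limit on the number of clusters. The *modified fractional utility* pays a node the fraction of its companions that are its neighbors. The *closeness utility* of Stoica and Papadimitriou [12] counts each companion in the denominator according to its distance, so that remote companions cost more.

A modest demand on a clustering is Pareto optimality: it should be impossible to help one node without hurting another. The main theorem of [12] (Theorem 3.2 there and here) says that this demand already fixes the shape of the coalitions and secures three quarters of the optimum welfare. The statement is elementary, but each of its three parts rests on a substantial earlier argument. Our purpose is to give a direct proof.

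### 1.1 Our contributions

*The structure of coalitions.* We split a coalition into singletons, stars and cliques in the way that is best for the worst-off nodes. A leaf of a star with $k$ leaves then has at least $k-1$ non-neighbors for each of its neighbors. This one count shows that the split hurts nobody.

*The price of Pareto optimality.* Given a Pareto optimal partition, we take an optimal packing of edges and triangles that shares as many edges with it as possible. A single swap shows that the uncovered nodes can rejoin their old stars. The bound $4/3$ follows with no use of matching theory.

*Maximizing welfare.* We find an optimal packing greedily, by removing a triangle whenever this lowers the size of a maximum matching by only one. One alternating path proves this correct.

*Other utilities.* The proof is unchanged if neighbors have weight $1$, nodes at distance two have weight $\lambda\ge 1$, and more distant nodes have weight at least $\lambda$. The price then has supremum $2\lambda/(\lambda+1)$.

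## 2 RELATED WORK

The closest earlier work is the proof in [12], together with the three results behind it. For the structure of coalitions, [12] adapts the proof of Elkind, Fanelli and Flammini [6] for the modified fractional utility. That proof, seven pages long by the count of [12], takes a minimum vertex cover, divides the coalition into layers by means of a flow, and treats the lowest layer by a case analysis. For the price, [12] uses a result implicit in Bullinger [3], which rests on Edmonds's theory of maximum matchings. For the algorithm it calls the packing algorithm of Hell and Kirkpatrick [7]. We use none of these results.

Several of our ingredients have precedents. Aziz et al. [1] use a lexicographically best packing of stars to find core stable outcomes of fractional hedonic games on graphs of girth at least five. We borrow this extremal choice and admit cliques as well. Ma et al. [9] compare balanced star packings with node degrees in order to approximate egalitarian and Nash welfare in fractional hedonic games. Their Lemma 3 uses a count close to ours: a node missed by a maximum packing of edges and triangles has at most one neighbor in each part. Monaco, Moscardelli and Velaj [10] show that such packings maximize welfare for the modified fractional utility, which goes back to Olsen [11]. They also attach the uncovered nodes to edges of the packing, forming stars, to obtain strong equilibria. We attach nodes in the same way, after choosing the packing so that the result can be compared node by node with a given partition.

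Choosing an optimum closest to a given solution is a standard device of matching theory. In the absence of stars it yields a known matroid property of packings (see Loebl and Poljak [8]). The polynomial solvability of packing edges and triangles is due to Cornuéjols, Hartvigsen and Pulleyblank [4] and to [7]. We give a short derivation of it, using an augmenting path in the manner of Berge [2], so that this part of the work is not left to a citation.

## 3 HEDONIC GAMES AND THEIR PARETO OPTIMA

Let $G=(N,E)$ be a connected, unweighted, undirected graph with $n\ge2$ nodes. A *coalition* is a nonempty set $C\subseteq N$. For $i\in C$, let $\deg_C(i)$ be the number of neighbors of $i$ in $C$, and put

$$\mathrm{mfu}(i,C)=\frac{\deg_C(i)}{|C|-1},\qquad \mathrm{cls}(i,C)=\frac{\deg_C(i)}{\sum_{j\in C}\mathrm{dist}_G(i,j)}.$$

Both are $0$ when $C=\{i\}$. The *welfare* $SW(\Pi)$ of a partition $\Pi$ of $N$ is the sum of the utilities of the nodes in their coalitions. The partition is *Pareto optimal* if no partition gives every node at least as much and some node more. The *price of Pareto optimality* (PPO) is the maximum welfare divided by the least welfare of a Pareto optimal partition.

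A *clique* is a set of at least two mutually adjacent nodes. Cliques of size two and three are *pairs* and *triangles*. A *star* is a set that induces $K_{1,k}$ with $k\ge2$; it has a *center* and $k$ *leaves*. A coalition is a *set of isolated nodes* if it contains no edge.

**Theorem 3.1** ([3, 6, 10]). *Under the modified fractional utility:*

*(a) Every coalition of a Pareto optimal partition is a star, a clique, or a set of isolated nodes.*

*(b) A partition of maximum welfare without stars exists and can be computed in polynomial time.*

*(c) The PPO equals $1$.*

We do not assume Theorem 3.1. It will follow from our proof of the main theorem.

**Theorem 3.2** ([12]). *Under the closeness utility:*

*(a) Every coalition of a Pareto optimal partition is a star, a clique, or a set of isolated nodes.*

*(b) A partition of maximum welfare can be computed in polynomial time, and no such partition contains a star.*

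*(c) The PPO is at most $4/3$, and on the graphs $K_{1,k}$ it tends to $4/3$ as $k\to\infty$.*

*Note:* Part (a) is worded in [12] with "an isolated node". This must be read with edgeless coalitions broken into singletons, which changes no utility. For example, in $K_{1,3}$ it is Pareto optimal to pair the center with one leaf and put the other two leaves together.

**Proof.** We use three facts about the utility. First, if $i$ has $d\ge1$ neighbors and $e$ non-neighbors among the other members of $C$, then

$$\mathrm{cls}(i,C)\le\frac{d}{d+2e}. \tag{1}$$

In particular, utilities are at most $1$, and a node of utility $1$ is adjacent to the rest of its coalition. Second, clique members and star centers have utility $1$, while a leaf of a star with $k$ leaves has utility

$$\ell_k=\frac1{1+2(k-1)}, \tag{2}$$

which is strictly decreasing in $k$. Third, the welfare of such a star satisfies

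$$\tfrac32<1+k\ell_k<2. \tag{3}$$

Call a coalition *simple* if it is a singleton, a star, or a clique. Call a member of a simple coalition *loose* if it is a singleton, a leaf, or a member of a clique of size at least three. When a loose node departs, what remains is simple or empty, and no remaining member loses utility.

**Part (a)** is immediate from the following lemma, since splitting one coalition does not affect the others.

**Lemma 3.1.** *Every coalition $A$ can be split into simple coalitions so that no member loses utility. If $A$ contains an edge and is neither a star nor a clique, then some member gains in this split.*

To prove the lemma, consider all partitions of $A$ into simple coalitions, and list the utilities of each in nondecreasing order. Choose a partition $\Sigma$ whose list is lexicographically largest.

Let $v$ be a singleton or a leaf of $\Sigma$, with utility $t<1$. Let $B$ be another part of $\Sigma$ that contains a neighbor of $v$. We claim that

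$$v\text{ has exactly one neighbor in }B,\quad |B|\ge 2,\quad\text{and}\quad t\ge \ell_{|B|}. \tag{4}$$

If $v$ had a loose neighbor in $B$, the two could depart and form a pair. If $B$ were a pair of neighbors of $v$, then $v$ could join it and form a triangle. Either move helps $v$ and hurts nobody, contrary to the choice of $\Sigma$. So $B$ is a pair with just one neighbor of $v$, or a star in which only the center is adjacent to $v$. In both cases $B\cup\{v\}$ is a star with $|B|$ leaves.

Suppose that $t<\ell_{|B|}$, and move $v$ to $B$. The leaves of the new star get $\ell_{|B|}>t$, any leaves that $v$ left behind rise from $t$, and no other utility changes. Thus $v$ rises from $t$, and every utility that changes ends above $t$. The list has increased lexicographically, a contradiction. This proves (4).

*Nobody loses.* This is clear for nodes of utility $1$ in $\Sigma$. A singleton of $\Sigma$ has $t=0$, so by (4) it has no neighbor in $A$, and its utility in $A$ is also $0$. Now let $v$ be a leaf of a star with $k$ leaves, and let it have $d$ neighbors and $e$ non-neighbors in $A\setminus\{v\}$. By (4), the $d$ neighbors lie in $d$ different parts. One of these is the star of $v$, and each of the others has size at least $k$. Each of these $d$ parts therefore contains at least $k-1$ non-neighbors of $v$, so

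$$e\ge d(k-1). \tag{5}$$

By (1) and (2), $\mathrm{cls}(v,A)\le\ell_k$. The inequality is strict if (5) is strict.

*Somebody gains.* Suppose that $A$ contains an edge and nobody gains. Then every node of utility $1$ in $\Sigma$ is adjacent to all other nodes of $A$. Such a node exists, because the ends of an edge are not singletons of $\Sigma$. Hence every node has a neighbor in $A$, and $\Sigma$ has no singletons.

If all parts are cliques, then $A$ is a clique. Otherwise let $v$ be a leaf of a smallest star of $\Sigma$, say with $k$ leaves. No other part is a clique, since $v$ would be adjacent to all of it, contrary to (4). Any other star would have its center adjacent to $v$, and by (4) none of its $k$ or more leaves. That would make (5) strict. So there is no other part, and $A$ is a star. This proves the lemma.

**Part (b).** A *packing* is a partition of $N$ into singletons, pairs and triangles. Its welfare is $n$ minus the number of singletons. Call a packing *optimal* if it has the fewest singletons.

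By (3), replacing a star with one pair and some singletons strictly increases welfare. So no partition of maximum welfare contains a star. Moreover, any partition can be turned into a packing without loss of welfare: apply Lemma 3.1, replace the stars as above, and cut each clique into pairs and triangles. Hence optimal packings have maximum welfare. Theorem 4.1 below, whose proof does not involve utilities, finds one in polynomial time.

**Part (c).** Let $\Pi$ be Pareto optimal. After breaking its edgeless coalitions into singletons, we may assume by (a) that all its coalitions are simple. Given a packing $Q$, call an edge of $G$ *shared* if its ends are together both in $\Pi$ and in $Q$. Choose an optimal packing $Q$ with the most shared edges.

Let $v$ be a singleton of $Q$ but not of $\Pi$. Let $S$ be its coalition in $\Pi$, and pick a neighbor $u\in S$ of $v$. The node $u$ is not loose in $Q$, or pairing it with $v$ would leave fewer singletons. So $u$ lies in a pair $\{u,w\}$ of $Q$. The node $w$ is not adjacent to $v$, or the triangle $\{u,v,w\}$ would leave fewer singletons.

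Replacing $\{u,w\},\{v\}$ by $\{u,v\},\{w\}$ gives another optimal packing. It gains the shared edge $uv$, and the only shared edge it can lose is $uw$. By the choice of $Q$, the edge $uw$ must be shared, that is, $w\in S$. Thus the simple coalition $S$ contains the induced path $v,u,w$. It is therefore a star with center $u$.

Now form a partition $\Pi'$ from $Q$ by adding every such $v$ to its pair $\{u,w\}$. Each enlarged pair lies inside a star of $\Pi$ and contains the center of that star, so its members get at least what they get in $\Pi$. Every other node either has utility $1$ in $\Pi'$ or is a singleton of $\Pi$. So nobody is worse off in $\Pi'$ than in $\Pi$, and by Pareto optimality nobody is better off. Each enlarged pair had welfare $2$ in $Q$, and by (3) it has welfare more than $3/2$ in $\Pi'$. Hence

$$SW(\Pi)=SW(\Pi')\ge\tfrac34\,SW(Q).$$

Since $Q$ has maximum welfare, the PPO is at most $4/3$.

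Finally, let $G=K_{1,k}$ with $k\ge2$. The partition $\{N\}$ is Pareto optimal, because any other partition separates some leaf from the center and gives it utility $0$. Its welfare $1+k\ell_k$ tends to $3/2$, while the maximum welfare is $2$. □

The proof applies to a family of utilities. The case $\lambda=2$ below includes the extension noted in a footnote of [12].

**Proposition 3.1.** *Let $\lambda\ge1$, and let the weights $\omega$ satisfy $\omega(1)=1$, $\omega(2)=\lambda$, and $\omega(r)\ge\lambda$ for $r\ge3$. Give singletons utility $0$, and otherwise give $i\in C$ the utility*

$$\frac{\deg_C(i)}{\sum_{j\in C\setminus\{i\}}\omega(\mathrm{dist}_G(i,j))}.$$

*Then part (a) of Theorem 3.2 holds, and optimal packings have maximum welfare. If $\lambda>1$, no partition of maximum welfare contains a star. The supremum of the PPO over all $G$ is $2\lambda/(\lambda+1)$.*

**Proof.** Facts (1) and (2) hold with $\lambda$ in place of $2$, and Lemma 3.1 uses nothing else about the utility. In place of (3) we have

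$$1+\frac1\lambda\;\le\;1+\frac{k}{1+\lambda(k-1)}\;\le\;2.$$

The right inequality is strict when $\lambda>1$ and $k\ge2$, and the middle term tends to the left one as $k\to\infty$. The proofs of (b) and (c) now apply, with $(1+1/\lambda)/2$ in place of $3/4$. □

Taking $\omega\equiv1$ and using Theorem 4.1 gives Theorem 3.1.

## 4 THE PACKING ALGORITHM

It remains to find an optimal packing. We use Edmonds's theorem [5] that a matching of maximum cardinality in a graph can be computed in polynomial time.

Let $\nu$ be the size of a maximum matching of $G$. The *odd parts* of a packing are its singletons and triangles. A packing with $m$ parts other than singletons has exactly $n-2m$ odd parts. Also $m\le\nu$, since one edge from each of these $m$ parts gives a matching. Call the packing *full* if $m=\nu$. The full packings are thus those with the fewest odd parts.

Call a family $T$ of triangles *feasible* if it is the set of triangles of some full packing. Equivalently, its triangles are disjoint, and deleting their nodes leaves a graph whose maximum matching has $\nu-|T|$ edges. So one matching computation tests feasibility. The empty family is feasible. Every subfamily of a feasible family is feasible, since a triangle can be cut into a pair and a singleton. The algorithm is as follows:

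1. Start with $T=\emptyset$.
2. For each triangle $\Delta$ of $G$ in turn, add $\Delta$ to $T$ if $T\cup\{\Delta\}$ is feasible.
3. Output the full packing $P$ formed by $T$, a maximum matching on the remaining nodes, and singletons.

**Theorem 4.1.** *The algorithm finds an optimal packing using $O(n^3)$ maximum matching computations.*

**Proof.** The count is clear. Since subfamilies of feasible families are feasible, the final $T$ is a maximal feasible family.

Let $Q$ be an optimal packing with as few odd parts as possible. Both $P$ and $Q$ have the following property: no packing has fewer odd parts without having more singletons. Let $H$ be the subgraph of $G$ on $N$ that joins two nodes when they are together in $P$ or in $Q$. Each component of $H$ is a union of parts of $P$, and also a union of parts of $Q$.

We claim that no component contains two odd parts of $P$, or two odd parts of $Q$. The argument uses only the property just stated, so by symmetry we give it for $P$. Suppose otherwise, and take a shortest path in $H$ among all those that join two different odd parts of $P$. By minimality its interior nodes lie in pairs of $P$. Color an edge of the path red if its ends are together in $P$, and blue otherwise. The ends of a blue edge are together in $Q$.

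The first and last edges are blue, since each has just one end in the odd part at its end of the path. Two consecutive edges of the same color would put three consecutive nodes in one part, which gives a shortcut. So the colors alternate. Remove the two ends of the path from their odd parts, and replace the red pairs by the blue ones. Each of the two odd parts vanishes or becomes a pair. The new packing has fewer odd parts and no more singletons, a contradiction. This proves the claim.

Suppose now that $P$ is not optimal. Then some component $K$ contains more singletons of $P$ than of $Q$. By the claim, $P$ has one singleton and no triangle in $K$, and $Q$ has no singleton there. So $|K|$ is odd, and by the claim $Q$ has exactly one odd part in $K$, a triangle $\Delta$. Use $Q$ inside $K$ and $P$ outside it. This packing has as many odd parts as $P$, so it is full. Its triangles are those of $T$ together with the new triangle $\Delta$, which contradicts the maximality of $T$. □

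## 5 DISCUSSION

Both the shape of the Pareto optimal coalitions and their welfare are explained by moves of one or two nodes. Alternating paths are needed only to compute an optimum. The proof also shows where the constant $4/3$ comes from: it is the ratio between the welfare of a pair and that of a very large star. Within the family of Proposition 3.1, it therefore depends only on the weight of distance two.

Our moves create and dissolve coalitions freely, and they rely on all edges being equally valuable. We leave two questions: What remains of the theorem when the number of clusters is fixed, as in the experiments of [12]? And can similar exchanges bound the price when the edge weights vary within a small range?
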